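\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\sas}{\mathrm{S}\alpha\mathrm{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\cald}{\mathcal{D}}
\DeclareMathOperator{\Bx}{Box}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\Prob}{\mathbf{P}}
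\DeclareMathOperator{\Exp}{\mathbf{E}}

\title{How many sites does it take to see the length of memory of a stationary symmetric stable random field?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test of Bhattacharya and Roy for the length of memory of a stationary symmetric $\alpha$-stable random field on $\Z^d$ reads every site of two large blocks. We determine how far the observed sites can be thinned before the hypothesis ceases to be identifiable. Call a set $k$-sparse if it has at most $k(n)$ points in every box of radius $n$. The laws of the field on the $k$-sparse sets decide whether the underlying action is conservative if and only if $\liminf k(n)/n^{d/2}>0$. In particular, no fixed number of sites is enough. For alternatives whose block maxima grow like $n^{p/\alpha}$, $0<p<d$, the threshold is $n^{p/2}$, and a series criterion settles the boundary cases. The proofs rest on a multiscale form of approximate inclusion--exclusion and on a pair of hierarchical coalescents.
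\end{abstract}

\noindent\textit{Keywords:} Long range dependence; stationary $\sas$ random field; Hopf decomposition; sampling design; identifiability; inclusion--exclusion; $\Lambda$-coalescent.

\noindent\textit{Mathematics Subject Classification:} 60G52; 60G60; 62M40; 37A40; 60J90.

\section{Introduction and Preliminaries}

Fix $0<\alpha<2$. Throughout, a \emph{field} is a stationary symmetric $\alpha$-stable ($\sas$) random field $\bX=\{X(\bt):\bt\in\Z^d\}$ that is not identically zero. We write $|\bt|$ for the maximum norm, $\Bx(n)=\{\bt\in\Z^d:|\bt|\le n\}$ and $\N=\{1,2,\ldots\}$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$.

The memory of a Gaussian field can be read from pairs of sites. Pairs carry a good deal of information in the stable case too: the bivariate laws of a stationary $\sas$ process determine whether it is mixing and whether it is ergodic \cite{RZ96,RZ97}. The notion of long memory introduced by Samorodnitsky \cite{S04}, and extended to fields by Roy and Samorodnitsky \cite{RS08}, is expressed instead through maxima over whole blocks. We begin by recalling it.

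By the work of Rosi\'nski \cite{R95,R00}, every field has a representation
\begin{equation}\label{eq:rep}
\bX\stackrel{d}{=}\Big\{\int_E f_\bt\,dM\Big\}_{\bt\in\Z^d},\qquad
f_\bt=c_\bt\Big(\frac{dm\circ\phi_\bt}{dm}\Big)^{1/\alpha}f\circ\phi_\bt .
\end{equation}
Here $M$ is an $\sas$ random measure with $\sigma$-finite control measure $m$ on a standard Borel space $E$, $f\in L^\alpha(m)$, $\{\phi_\bt\}$ is a nonsingular $\Z^d$-action and $\{c_\bt\}$ is a $\pm1$-valued cocycle. We assume, as we may, that the supports of the $f_\bt$ cover $E$. The conservative and dissipative parts of the action are then
\[
\calc=\Big\{\sum_\bt|f_\bt|^\alpha=\infty\Big\},\qquad \cald=\Big\{\sum_\bt|f_\bt|^\alpha<\infty\Big\}.
\]
Integrating over them separately gives a decomposition $\bX\stackrel{d}{=}\bX^\calc+\bX^\cald$ into independent stationary parts, which is unique in law. The field is called \emph{conservative} if $\bX^\cald=0$, and it is a \emph{mixed moving average} if and only if $\bX^\calc=0$. See \cite[Section 3]{RS08} for these facts. Put
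\[
M_n=\max_{\bt\in\Bx(n)}|X(\bt)|,\qquad
B_n=B_n(\bX)=\Big(\int_E\max_{\bt\in\Bx(n)}|f_\bt|^\alpha\,dm\Big)^{1/\alpha}.
\]
By \cite[Proposition 4.1]{RS08},
\begin{equation}\label{eq:K}
(2n+1)^{-d}B_n^\alpha\to K_\bX^\alpha\in[0,\infty),\quad\text{and $K_\bX=0$ if and only if $\bX$ is conservative.}
\end{equation}
By \cite[Theorem 4.3]{RS08}, $M_n/B_n$ is tight whenever $B_n$ grows at least like a positive power of $n$. Slow growth of the maxima is interpreted as long memory. If $B_n^\alpha\asymp n^p$, then $p$ is the weak effective dimension of \cite{PRX}.

Bhattacharya and Roy \cite{BR} turned this dichotomy into the testing problem
\[
H_0:\ \bX\text{ is not conservative}\qquad\text{against}\qquad H_1:\ \bX\text{ is conservative}.
\]
They reject $H_0$ when the ratio of the normalized maxima over two blocks, of radii $n$ and $[n^\varrho]$ with $0<\varrho<1$, is small. They prove that the power tends to one whenever $M_n/d_n$ and $d_n/M_n$ are tight for an increasing sequence $d_n$ that is regularly varying with index less than $d/\alpha$.

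That test needs the field at every site of its blocks. Spatial data, however, often come from scattered stations or along transects, and the usual measures of dependence involve only a few sites at a time. This suggests the following question: \emph{how many sites must be observed jointly for $H_0$ and $H_1$ to be distinguishable at all?} We formulate it as follows.

\begin{defn}
Given $h:\N\to[1,\infty)$, a set $S\subset\Z^d$ is \emph{$h$-sparse} if
\[
|S\cap(\bt+\Bx(n))|\le h(n)\qquad\text{for all }\bt\in\Z^d,\ n\in\N .
\]
A \emph{profile} is a nondecreasing function $k:\N\to\N$. Two fields are \emph{$k$-twins} if their restrictions to every finite $k$-sparse set have the same law.
\end{defn}

For $k(n)\asymp n^\kappa$, one should think of the $k$-sparse sets as the sampling designs of dimension at most $\kappa$. Sparsity has to be imposed at every scale. A bound on $|S|$ by an unbounded function of the diameter of $S$ would restrict nothing, since any finite set satisfies it after one remote site is added.

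We show that a field from $H_0$ can be the twin of a field from $H_1$ exactly when $\liminf k(n)/n^{d/2}=0$. We also find the exact threshold for alternatives of a given effective dimension. To our knowledge the question has not been considered before. The closest work we know is that of Strokorb, Ballani and Schlather \cite{SBS}, who exhibit max-stable processes of different types, among them mixed moving maxima, with the same tail correlation function. That function involves two sites. We know of no earlier result for three or more sites, and of none in the positive direction.

The square root has a combinatorial origin. Linial and Nisan \cite{LN} showed that the measure of a union of $N$ sets is determined up to a constant factor by the measures of the intersections of at most $r$ of them if $r$ is at least of order $\sqrt N$, and not otherwise; see also \cite{KLS}. Their result does not answer our question. For the $N=(2n+1)^d$ sites of $\Bx(n)$, it uses all subsets of size about $\sqrt N$, including solid boxes of radius about $\sqrt n$. Our main tool, Lemma~\ref{lem:IE}, shows that every subset which violates the square root bound at some scale can be discarded. In the other direction, the counterexamples have to be stationary and must match at all scales at once.

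We need one more piece of notation. Let $\nu_\bX$ be the measure on the nonempty subsets $W$ of $\Z^d$ obtained as the image of $m\otimes\mathrm{Leb}$ under the map
\[
E\times(0,\infty)\ni(x,y)\mapsto W=\{\bt:|f_\bt(x)|^\alpha>y\}.
\]
For a finite nonempty set $S$, define
\begin{align*}
\cp_\bX(S)&=\nu_\bX(W\cap S\neq\emptyset)=\int_E\max_{\bt\in S}|f_\bt|^\alpha\,dm,\\
\chi_\bX(S)&=\nu_\bX(S\subset W)=\int_E\min_{\bt\in S}|f_\bt|^\alpha\,dm .
\end{align*}
Thus $B_n^\alpha=\cp_\bX(\Bx(n))$. The number $\cp_\bX(S)$ depends only on the law of $(X(\bt))_{\bt\in S}$ by \cite[Corollary 4.4.6]{ST}, and so does $\chi_\bX(S)$ by inclusion--exclusion. The numbers $\chi_\bX(S)$ determine $\nu_\bX$. Hence $\nu_\bX$ is shift invariant and does not depend on the representation.

The paper is arranged as follows. Section~\ref{sec:main} states the results and draws their consequences for testing. Section~\ref{sec:ex} applies them to some common designs. The twins are constructed in Section~\ref{sec:constr}, and the theorems are proved in Section~\ref{sec:proofs}.

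\section{Identifying the Length of Memory from Sparse Designs}\label{sec:main}

Our first theorem treats the full alternative $H_1$. It requires no regularity of the profile.

\begin{thm}\label{thm:all}
Let $k$ be a profile.
\begin{enumerate}
\item[(a)] Suppose that $\liminf_n k(n)/n^{d/2}>0$. There is a constant $C=C(k,d)$ such that any two $k$-twins $\bX,\bY$ satisfy
\[
B_n(\bX)^\alpha\le C\,B_n(\bY)^\alpha\quad(n\in\N)\qquad\text{and}\qquad X^\calc(\bo)\stackrel{d}{=}Y^\calc(\bo).
\]
In particular, both are conservative or neither is.
\item[(b)] Suppose that $\liminf_n k(n)/n^{d/2}=0$. For every $\varepsilon>0$ there are $k$-twins $\bX,\bY$ with unit scale such that $\bX$ is mixing and conservative, while $\bY$ is a mixed moving average with $K_\bY^\alpha\ge1-\varepsilon$.
\end{enumerate}
\end{thm}

For a field with unit scale, $K^\alpha$ lies in $[0,1]$, and it equals $1$ in the i.i.d.\ case. So the twins in (b) lie essentially at opposite ends of the possible range.

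The alternatives detected in \cite{BR} have polynomially smaller maxima, and one expects that fewer sites will do for them. The next theorem says how many.

\begin{thm}\label{thm:rate}
Let $k$ be a profile, let $(b_n)$ be a positive sequence that is regularly varying with index $p\in(0,d)$, and consider the series
\begin{equation}\label{eq:series}
\sum_{n=1}^\infty\frac{k(n)^2}{n\,b_n}.
\end{equation}
\begin{enumerate}
\item[(a)] Suppose that $k(n)\asymp n^\kappa$ for some $\kappa>0$ and that \eqref{eq:series} diverges. If $B_n(\bX)^\alpha=O(b_n)$, then every $k$-twin of $\bX$ is conservative.
\item[(b)] Suppose that \eqref{eq:series} converges. Then there are $k$-twins $\bX,\bY$ as in Theorem~\ref{thm:all}(b) which also satisfy $B_n(\bX)^\alpha\asymp b_n$.
\end{enumerate}
\end{thm}

For instance, designs with $k(n)\asymp n^{p/2}$ separate $H_0$ from the alternatives with $B_n^\alpha\asymp n^p(\log n)^a$ if and only if $a\le1$.

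The positive halves of both theorems come from one principle: the laws on $k$-sparse sets control the extremes on $k^2$-sparse sets.

\begin{thm}\label{thm:square}
Let $k$ be a profile, let $\bX,\bY$ be $k$-twins, and let $V\subset\Z^d$ be nonempty and $Ak^2$-sparse for some $A\ge1$.
\begin{enumerate}
\item[(a)] If $V$ is finite, then $\cp_\bX(V)\le C\cp_\bY(V)$, where $C$ depends only on $A$ and $d$.
\item[(b)] $\nu_\bX(\bo\in W,\ |W\cap V|=\infty)=\nu_\bY(\bo\in W,\ |W\cap V|=\infty)$.
\end{enumerate}
\end{thm}

We now return to testing. A \emph{$k$-sparse test} receives a sequence of independent copies of the field and observes each of them on a finite $k$-sparse set, which may change from copy to copy. After each copy it accepts or rejects $H_0$ on the basis of all the data so far. It has \emph{asymptotic level} $\beta$ if the upper limit of its rejection probabilities is at most $\beta$ for every field in $H_0$.

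\begin{cor}\label{cor:test}
Let $0<p<d$, and let $k$ be a profile with $k(n)\asymp n^\kappa$, where $\kappa\ge0$.
\begin{enumerate}
\item[(a)] If $\kappa\ge p/2$, there is a $k$-sparse test whose error probability tends to zero for every field in $H_0$ and for every field with $B_n^\alpha=O(n^p)$.
\item[(b)] If $\kappa<p/2$, there is a mixing field with $B_n^\alpha\asymp n^p$ against which every $k$-sparse test of asymptotic level $\beta$ has asymptotic power at most $\beta$. The power of the Bhattacharya--Roy test against the same field tends to one.
\end{enumerate}
\end{cor}

\begin{proof}
(a) We use the argument of Dembo and Peres \cite{DP}. Enumerate the pairs $(S_l,a_l)$, $l\in\N$, where $S_l$ is finite and $k$-sparse and $a_l\in\mathbb{Q}^{S_l}$. Let
\[
\Phi(\bX)=\Big(\Exp\cos\sum_{\bt\in S_l}a_l(\bt)X(\bt)\Big)_{l\in\N}\in[-1,1]^\N,
\]
and give $[-1,1]^\N$ the metric $\sum_l2^{-l}|x_l-y_l|$. The map $\Phi$ is continuous for weak convergence, and $\Phi(\bX)=\Phi(\bY)$ exactly when $\bX,\bY$ are $k$-twins.

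The laws of the fields with scale in $[1/i,i]$ form a weakly compact set. Each $B_n$ is continuous on it, because weak convergence of $\sas$ vectors implies weak convergence of their symmetric spectral measures. Let $E_i$ and $E_i'$ be the images under $\Phi$ of its closed subsets $\{B_n^\alpha\ge n^d/i\text{ for all }n\}$ and $\{B_n^\alpha\le in^p\text{ for all }n\}$. These images are compact. By \eqref{eq:K}, the unions $\bigcup_iE_i$ and $\bigcup_iE_i'$ are the images of $H_0$ and of our class of alternatives. They are disjoint by Theorem~\ref{thm:rate}(a).

In round $j$, estimate each of the first $j$ coordinates of $\Phi(\bX)$ by an average over $j^4$ new copies, and estimate the others by $0$. The expected error is at most $j^{-2}+2^{-j}$, so the error is at most $1/j$ with probability tending to one. Find the first set in the list $E_1,E_1',E_2,E_2',\ldots$ that lies within $1/j$ of the estimate. Reject if this is a primed set, accept otherwise, and keep the decision until the next round is complete. The point $\Phi(\bX)$ has positive distance from the finitely many sets preceding the first one that contains it. Hence the error probability tends to zero.

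(b) Take $\bX,\bY$ from Theorem~\ref{thm:rate}(b) with $b_n=n^p$. A $k$-sparse test has the same rejection probabilities under $\bX$ as under $\bY$, which gives the first claim. For the second, we apply the result of \cite{BR} quoted above with $d_n=n^{p/\alpha}\asymp B_n$. We know that $M_n/B_n$ is tight, so it remains to treat $B_n/M_n$. The series representation \cite[Sections 1.4 and 3.10]{ST} gives
\[
(X(\bt))_{\bt\in\Bx(n)}\stackrel{d}{=}c\,B_n\sum_{i\ge1}\Gamma_i^{-1/\alpha}G_iv_i .
\]
Here $c>0$ depends only on $\alpha$, the $\Gamma_i$ are unit rate Poisson arrival times, the $G_i$ are i.i.d.\ standard normal, the $v_i$ are i.i.d.\ vectors of maximum norm one, and the three sequences are independent. Given $(\Gamma_i,v_i)_{i\ge1}$, some coordinate is centred normal with standard deviation at least $cB_n\Gamma_1^{-1/\alpha}$. Therefore $\Prob(M_n\le xB_n)\le xc^{-1}\Exp\Gamma_1^{1/\alpha}$ for all $x>0$ and all $n$.
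\end{proof}

\begin{remark}
Part (b) remains true if the sites are chosen one at a time in the light of the values already seen, provided the set visited in each copy is finite and $k$-sparse. Indeed, the event that a given list of sites is the one visited depends only on the earlier data and on the values at those sites.
\end{remark}

\begin{remark}
The positive results concern identifiability and consistency when all $k$-sparse designs are available. We do not claim that one fixed design or one realization suffices, and we give no bound on the number of copies needed.
\end{remark}

\section{Important Classes of Designs}\label{sec:ex}

\begin{example}[A fixed number of sites]
Let $k\equiv r$. The $k$-sparse sets are the sets of at most $r$ sites, and \eqref{eq:series} converges for every $p\in(0,d)$. So for all $r$ and $p$, some conservative field with $B_n^\alpha\asymp n^p$ has the same $r$-dimensional marginals as a mixed moving average, at all lags simultaneously. Consequently, no condition on the codifference, the covariation or the extremal coefficients of bounded order characterizes conservativity. Nor can conservativity be equivalent to a notion of long range dependence defined through bivariate laws, such as the one studied in \cite{MORS}.
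\end{example}

\begin{example}[Transects]
The lattice points on a union of $r$ affine subspaces of dimension $h$ form a $k$-sparse set for $k(n)=r(2n+1)^h$. If $2h<p<d$, Theorem~\ref{thm:rate}(b) applies with $b_n=n^p$. For example, given $r$, there is a field on $\Z^3$ with $B_n^\alpha\asymp n^{5/2}$ that agrees in law with one fixed mixed moving average on every union of $r$ infinite lines.
\end{example}

\begin{example}[Time series]
Let $d=1$, and suppose that at most $k(n)\asymp n^\kappa$ readings may be taken in any window of $2n+1$ consecutive times. By Theorem~\ref{thm:all}, the admissible schedules determine whether the process has long memory if and only if $\kappa\ge1/2$. At $\kappa=1/2$ they already determine the exact scale of the conservative component, although each of them has density zero.
\end{example}

\section{Two Hierarchical Coalescents}\label{sec:constr}

We construct two stationary random partitions of $\Z^d$ that look the same on sparse sets. The merging rules are $\Lambda$-coalescents in the sense of Pitman \cite{P99} and Sagitov \cite{Sa99}. We exploit the known fact that a small sample from a $\Lambda$-coalescent sees only the first few moments of $\Lambda$; see Koskela, Jenkins and Span\`o \cite{KJS}. Coalescents acting on the blocks of a hierarchy appear, for a different purpose, in \cite{GHKK}.

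\subsection{From partitions to fields}

Let $\Pi$ be a random partition of $\Z^d$ with shift invariant law; its classes are called \emph{cells}. The measure $\nu(\cdot)=\Exp\#\{W\in\Pi:W\in\cdot\}$ on the nonempty subsets of $\Z^d$ is shift invariant. It is $\sigma$-finite because $\nu(\bt\in W)=1$ for every $\bt$. The \emph{field of $\Pi$} is
\[
X(\bt)=\int\one\{\bt\in W\}\,M(dW),
\]
where $M$ has control measure $\nu$. This is a representation of the form \eqref{eq:rep}, with $\phi_\bt W=W-\bt$, and the field has unit scale. For a finite set $S$,
\begin{equation}\label{eq:chf}
-\log\Exp\exp\Big(i\sum_{\bt\in S}a_\bt X(\bt)\Big)=\Exp\sum_{W\in\Pi}\Big|\sum_{\bt\in S\cap W}a_\bt\Big|^\alpha .
\end{equation}
So the law of the field on $S$ depends only on the law of the partition induced on $S$. Moreover,
\begin{equation}\label{eq:cells}
B_n^\alpha=\Exp\#\{W\in\Pi:W\cap\Bx(n)\ne\emptyset\}.
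\end{equation}
Since $\sum_\bt|f_\bt(W)|^\alpha=|W|$, the field is a mixed moving average if all cells are almost surely finite.

\subsection{Two merging rules}

\begin{lem}\label{lem:cheb}
Let $r\in\N$ and $u_i=\sin^2(i\pi/2r)$. There are $\gamma_1,\ldots,\gamma_r>0$ such that
\begin{equation}\label{eq:quad}
q'(0)=\sum_{i\text{ odd}}\gamma_iq(u_i)-\sum_{i\text{ even}}\gamma_iq(u_i)
\end{equation}
for every polynomial $q$ of degree at most $r$ with $q(0)=0$. Furthermore,
\[
\sum_{i\text{ even}}\gamma_i\le\sum_{i\text{ odd}}\gamma_i=r^2 .
\]
\end{lem}

\begin{proof}
This is classical interpolation at the Chebyshev extrema. Let $q_0,\ldots,q_r$ be the Lagrange basis for the nodes $0=u_0<u_1<\dots<u_r=1$. For $i\ge1$, the number
\[
q_i'(0)=\frac1{u_i}\prod_{j\ne0,i}\frac{u_j}{u_j-u_i}
\]
has sign $(-1)^{i-1}$. So \eqref{eq:quad} holds with $\gamma_i=|q_i'(0)|$. Apply it to $q(u)=(1-T_r(1-2u))/2$, where $T_r$ is the Chebyshev polynomial. This $q$ equals $1$ at the odd nodes and $0$ at the even nodes, and $q'(0)=r^2$. Hence the odd weights sum to $r^2$. Finally, $\sum_{i\ge1}q_i'(0)=-q_0'(0)=\sum_{j\ge1}u_j^{-1}>0$.
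\end{proof}

Given $r\in\N$ and $\theta\ge0$, we define two continuous time rules for merging a finite collection of cells. In a \emph{$u$-event}, each cell is marked independently with probability $u$, and all marked cells are merged into one.
\begin{itemize}
\item \textbf{Rule 0.} For each odd $i\in\{1,\ldots,r\}$, $u_i$-events occur at rate $\theta\gamma_i/u_i$.
\item \textbf{Rule 1.} For each even $i\in\{1,\ldots,r\}$, $u_i$-events occur at rate $\theta\gamma_i/u_i$. In addition, each pair of cells merges at rate $\theta$. These \emph{pair mergers} involve no marking.
\end{itemize}
A given cell is marked at a constant rate. By Lemma~\ref{lem:cheb}, this rate equals $\theta r^2$ under Rule 0 and is at most $\theta r^2$ under Rule 1. Table~\ref{tab} lists the first cases.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
$r$ & Rule 0 & Rule 1 (besides pair mergers)\\
\hline
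1 & $(1,\,1)$ & none\\
2 & $(1/2,\,4)$ & $(1,\,1)$\\
3 & $(1/4,\,8)$, $(1,\,1)$ & $(3/4,\,8/3)$\\
\hline
\end{tabular}
\caption{The pairs $(u_i,\gamma_i)$ used by the two rules.}\label{tab}
\end{table}

Now follow only the cells that meet a given set $S$, and suppose there are $s$ of them. For $2\le a\le s$, a specified $a$ of these cells, and no others among the $s$, merge at rate
\[
\theta\sum_{i\text{ odd}}\gamma_iq(u_i)\quad\text{under Rule 0},\qquad
\theta q'(0)+\theta\sum_{i\text{ even}}\gamma_iq(u_i)\quad\text{under Rule 1}.
\]
Here $q(u)=u^{a-1}(1-u)^{s-a}$, so that $q(0)=0$ and $q'(0)=\one\{a=2\}$. Thus the partition induced on $S$ is a Markov chain, and by \eqref{eq:quad},
\begin{equation}\label{eq:match}
\text{its rates are the same under the two rules whenever } s\le r+1 .
\end{equation}

\subsection{The hierarchy}

Let $\omega_0,\omega_1,\ldots$ be i.i.d.\ uniform on $\{0,1\}^d$. For $j\ge1$, let $\mathcal{G}_j$ be the partition of $\Z^d$ into the cubes
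\[
\sum_{i<j}2^i\omega_i+2^j\bt+\{0,\ldots,2^j-1\}^d,\qquad\bt\in\Z^d .
\]
These partitions are nested, and their joint law is shift invariant.

Fix a profile $k$ and numbers $\theta_j\ge0$, and start from the partition into singletons. At stage $j=1,2,\ldots$, independently in each cube of $\mathcal{G}_j$, run Rule 0 for one unit of time on the current cells in that cube, with $r=k(2^j)$ and $\theta=\theta_j$. After stage $j$, every cell lies in a cube of $\mathcal{G}_j$. Let $\Pi^0$ be the partition in which two sites share a cell if they do so after some stage. Define $\Pi^1$ in the same way from Rule 1. Both partitions have shift invariant laws.

\begin{prop}\label{prop:twins}
Suppose that $\eta:=\sum_{j\ge1}\theta_jk(2^j)^2<\infty$. Let $\bY$ be the field of $\Pi^0$ and let $\bX$ be the field of $\Pi^1$. Then:
\begin{enumerate}
\item[(i)] $\bX$ and $\bY$ are $k$-twins;
\item[(ii)] $\bY$ is a mixed moving average with $K_\bY^\alpha\ge e^{-\eta}$;
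\item[(iii)] $\bX$ is mixing;
\item[(iv)] $B_n(\bX)^\alpha\le2^d(1+2/\theta_j)$ whenever $2^j\ge2n$ and $\theta_j>0$;
\item[(v)] $B_n(\bX)^\alpha\ge e^{-2\eta}(2n+1)^d\big(1+3^d\sum_j\theta_j\min(2^j,n)^d\big)^{-1}$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $S$ be finite and $k$-sparse, and condition on the grids. Each cube of $\mathcal{G}_j$ contains at most $k(2^j)$ points of $S$. By \eqref{eq:match} and induction on $j$, the partition induced on $S$ after stage $j$ has the same law in the two constructions. This partition is eventually constant in $j$, so the claim follows from \eqref{eq:chf}.

(ii) Under Rule 0, the cell containing a given site changes only when it is marked. The total number of its marks is Poisson with mean $\eta$. So the cell stops changing after finitely many stages, and it is finite. It is a singleton with probability at least $e^{-\eta}$, and \eqref{eq:cells} gives $B_n(\bY)^\alpha\ge e^{-\eta}(2n+1)^d$.

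(iii) The cells of $\bo$ and $\bt$ can merge at stage $j$ only if $2^j>|\bt|$. By \eqref{eq:match} with $s=2$, they do so at rate at most $\theta_jk(2^j)^2$. Hence, for a finite set $S$, the probability that some cell of $\Pi^1$ meets both $S$ and $\bt+S$ tends to zero as $|\bt|\to\infty$. By \eqref{eq:chf}, the joint law of the restrictions of $\bX$ to $S$ and $\bt+S$ converges to the product of its marginals. This is mixing.

(iv) Let $N_\tau$ be the number of cells in a given cube at time $\tau\in[0,1]$ of stage $j$. Put $g(\tau)=\Exp N_\tau-1\ge0$, the expectation being conditional on the grids. The number of cells never increases, and pair mergers reduce it by one at rate $\theta_jN_\tau(N_\tau-1)/2$. By Jensen's inequality $g'\le-\theta_jg^2/2$, whence $g(1)\le2/\theta_j$. If $2^j\ge2n$, then $\Bx(n)$ meets at most $2^d$ cubes of $\mathcal{G}_j$. Now use \eqref{eq:cells}.

(v) Call a site \emph{clean} if the cell containing it is never marked. Each site is clean with probability at least $e^{-\eta}$. The cells of two distinct clean sites $\bs,\bt$ can be joined only by a pair merger between them. So the probability that $\bs,\bt$ are clean and share a cell of $\Pi^1$ is at most $\sum_{j:\,2^j>|\bs-\bt|}\theta_j$. Let $n_W$ be the number of clean sites in $W\cap\Bx(n)$. Then
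\[
\Exp\sum_{W\in\Pi^1}n_W\ge e^{-\eta}(2n+1)^d,\qquad
\Exp\sum_{W\in\Pi^1}n_W^2\le(2n+1)^d\Big(1+3^d\sum_j\theta_j\min(2^j,n)^d\Big).
\]
By \eqref{eq:cells} and the Cauchy--Schwarz inequality, $(\Exp\sum_Wn_W)^2\le B_n(\bX)^\alpha\,\Exp\sum_Wn_W^2$.
\end{proof}

\section{Proofs of Theorems \ref{thm:all}, \ref{thm:rate} and \ref{thm:square}}\label{sec:proofs}

\subsection{Inclusion--exclusion over sparse sets}

For $0<\lambda\le1$, consider the entire function
\begin{equation}\label{eq:F}
F(z)=1-\frac{2(1-\cos(\lambda\sqrt z))}{\lambda^2z}=1-2\int_0^1(1-u)\cos(\lambda u\sqrt z)\,du .
\end{equation}
The function $1-2(1-\cos x)/x^2$ is continuous and positive for $x>0$. It is asymptotic to $x^2/12$ at zero and tends to $1$ at infinity. Hence $F(0)=0$, $F(y)\to1$ as $y\to\infty$, and there is an absolute constant $c_0>0$ such that
\begin{equation}\label{eq:Fbounds}
c_0\min(1,\lambda^2y)\le F(y)\le1,\qquad y\ge0 .
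\end{equation}
Write $\Delta F(y)=F(y+1)-F(y)$. For a finite set $W$, Newton's formula reads $F(|W|)=\sum_{S\subset W}\Delta^{|S|}F(0)$. We keep only the sparse terms and put
\[
\Psi_k(W)=\sum_{S\subset W,\ S\ k\text{-sparse}}\Delta^{|S|}F(0).
\]
The empty set is $k$-sparse and contributes $0$.

\begin{lem}\label{lem:IE}
Let $A\ge1$ and $0<\delta<1$. There is a $\lambda=\lambda(A,\delta,d)\in(0,1]$ such that, for every profile $k$ and every finite $Ak^2$-sparse set $W$,
\[
|\Psi_k(W)-F(|W|)|\le\delta F(|W|).
\]
\end{lem}

\begin{proof}
We may assume that $w:=|W|\ge1$. For $a\in\N$, put $D_a=\max(a,\lambda\sqrt w)$.

\emph{Step 1: an expansion of the error.} For $U\subset W$, let
\[
\mu(U)=\sum_{S\subset U}(-1)^{|U\setminus S|}\one\{S\text{ is $k$-sparse}\}.
\]
Then $\mu(\emptyset)=1$ and $|\mu(U)|\le2^{|U|}$. By M\"obius inversion, $\one\{S\text{ is $k$-sparse}\}=\sum_{U\subset S}\mu(U)$. Substituting this in the definition of $\Psi_k$ and applying Newton's formula to $\Delta^{|U|}F$, we get
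\begin{equation}\label{eq:expand}
\Psi_k(W)-F(w)=\sum_{\emptyset\ne U\subset W}\mu(U)\,\Delta^{|U|}F(w-|U|).
\end{equation}

\emph{Step 2: the differences.} We claim that
\begin{equation}\label{eq:diff}
|\Delta^aF(w-a)|\le(e^2\lambda^2/D_a)^a,\qquad1\le a\le w .
\end{equation}
The difference $\Delta^aF(w-a)$ is an average of $F^{(a)}(y)$ over $y\in[w-a,w]$. Fix such a $y$, put $R=aD_a/\lambda^2\ge a$, and let $z\in\mathbb{C}$ satisfy $|z-y|=R$. Then $|z-w|\le2R$. Choose $\sqrt z$ with nonnegative real part, so that $|\sqrt z+\sqrt w|\ge\max(\sqrt w,|\sqrt z-\sqrt w|)$. It follows that
\[
\lambda|\operatorname{Im}\sqrt z|\le\lambda|\sqrt z-\sqrt w|
\le\lambda\min\Big(\sqrt{2R},\frac{2R}{\sqrt w}\Big)
=\min\Big(\sqrt{2aD_a},\frac{2aD_a}{\lambda\sqrt w}\Big)\le2a .
\]
In the last step we use the first term if $D_a=a$ and the second otherwise. By \eqref{eq:F}, $|F(z)-1|\le e^{2a}$. Cauchy's estimate gives $|F^{(a)}(y)|\le a!\,e^{2a}R^{-a}$, and \eqref{eq:diff} follows from $a!\le a^a$.

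\emph{Step 3: the sets that contribute.} Put $A'=6^dA$. For $\bu\in W$ and $a\ge2$, let $N(\bu,a)$ be the largest of the nested sets $W\cap(\bu+\Bx(n))$, $n\ge0$, that has at most $A'a^2$ elements. A \emph{cluster} is a set of some size $a\ge2$ that is contained in $N(\bu,a)$ for some $\bu\in W$. The number of clusters of size $a$ is at most
\begin{equation}\label{eq:count}
w\,(A'a^2)^a/a!\le w\,(eA'a)^a .
\end{equation}
We claim that every nonempty $U\subset W$ with $\mu(U)\ne0$ is a disjoint union of clusters.

Call a box $\bt+\Bx(n)$, $n\ge1$, \emph{overfull} if it contains more than $k(n)$ points of $U$. Suppose that some $\bu\in U$ lies in no overfull box. Then a set $S\subset U\setminus\{\bu\}$ is $k$-sparse if and only if $S\cup\{\bu\}$ is, so the terms of $\mu(U)$ cancel in pairs. Since $\mu(U)\ne0$, we can therefore cover $U$ by finitely many overfull boxes.

Go through these boxes in order of decreasing radius, keeping a box if it is disjoint from those already kept. This yields disjoint overfull boxes $\bt_i+\Bx(n_i)$, $1\le i\le g$, such that the boxes $\bt_i+\Bx(3n_i)$ cover $U$. Partition $U$ into sets $U_i$ with
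\[
U\cap(\bt_i+\Bx(n_i))\subset U_i\subset\bt_i+\Bx(3n_i).
\]
Then $a_i:=|U_i|>k(n_i)\ge1$. For $\bu\in U_i$ we have $U_i\subset\bu+\Bx(6n_i)$. This last box is covered by $6^d$ translates of $\Bx(n_i)$, so it contains at most $A'k(n_i)^2\le A'a_i^2$ points of $W$. Hence $U_i\subset N(\bu,a_i)$, which proves the claim.

\emph{Step 4: summation.} The number $D_a$ is nondecreasing in $a$. So by \eqref{eq:diff}, a disjoint union of clusters of sizes $a_1,\ldots,a_g$ contributes to \eqref{eq:expand} a term of modulus at most $\prod_i(2e^2\lambda^2/D_{a_i})^{a_i}$. Summing over all finite sequences of clusters and using \eqref{eq:count}, we obtain
\[
|\Psi_k(W)-F(w)|\le\sum_{g\ge1}\xi^g,\qquad
\xi=\sum_{a\ge2}w\,(2e^3A'\lambda^2)^a\Big(\frac a{D_a}\Big)^a .
\]
For $a\ge2$ we have $(a/D_a)^a\le(a/D_a)^2\le a^2/\max(1,\lambda^2w)$. Therefore
\[
\xi\le\min(1,\lambda^2w)\cdot\lambda^{-2}\sum_{a\ge2}a^2(2e^3A'\lambda^2)^a .
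\]
The factor after the minimum does not depend on $k$ or $W$, and it tends to zero as $\lambda\to0$. Choose $\lambda$ so that it is at most $c_0\delta/2$. By \eqref{eq:Fbounds}, $\xi\le\delta F(w)/2\le1/2$, and hence $\sum_{g\ge1}\xi^g\le2\xi\le\delta F(w)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:square}}

(a) Take $\lambda=\lambda(A,1/2,d)$. Subsets of $V$ are $Ak^2$-sparse. So by Lemma~\ref{lem:IE} and \eqref{eq:Fbounds}, every $W\subset\Z^d$ satisfies
\[
\tfrac12c_0\lambda^2\,\one\{W\cap V\ne\emptyset\}\le\Psi_k(W\cap V)\le\tfrac32\,\one\{W\cap V\ne\emptyset\}.
\]
On the other hand,
\[
\int\Psi_k(W\cap V)\,\nu_\bX(dW)=\sum_{\emptyset\ne S\subset V,\ S\ k\text{-sparse}}\Delta^{|S|}F(0)\,\chi_\bX(S),
\]
and the right side is unchanged when $\bX$ is replaced by $\bY$. This proves (a) with $C=3/(c_0\lambda^2)$.

(b) If $k\equiv1$, then $V$ is finite and both sides vanish. Otherwise choose $n_0$ with $k(n_0)\ge2$, and let $k'=\max(1,k-1)$. This is a profile with $k'\ge k/2$, so $V$ is $4A(k')^2$-sparse. Fix $\delta\in(0,1)$ and take $\lambda=\lambda(4A,\delta,d)$. For $n'>n\ge2n_0$, put $V_{n,n'}=(V\cap\Bx(n'))\setminus\Bx(n)$.

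If $S\subset V_{n,n'}$ is $k'$-sparse, then $S\cup\{\bo\}$ is $k$-sparse. Indeed, a box containing both $\bo$ and a point of $S$ has radius greater than $n_0$, and $k'+1=k$ at such radii. It follows that
\[
\int_{\{\bo\in W\}}\Psi_{k'}(W\cap V_{n,n'})\,d\nu_\bX
=\sum_{S\subset V_{n,n'},\ S\ k'\text{-sparse}}\Delta^{|S|}F(0)\,\chi_\bX(S\cup\{\bo\})
\]
is unchanged when $\bX$ is replaced by $\bY$. By Lemma~\ref{lem:IE},
\[
(1-\delta)\int_{\{\bo\in W\}}F(|W\cap V_{n,n'}|)\,d\nu_\bX\le(1+\delta)\int_{\{\bo\in W\}}F(|W\cap V_{n,n'}|)\,d\nu_\bY .
\]
Let $n'\to\infty$ and then $n\to\infty$. The integrand converges boundedly to $\one\{|W\cap V|=\infty\}$, and both measures are finite on $\{\bo\in W\}$. The limit no longer involves $\lambda$, so we may let $\delta\to0$. This gives one inequality in (b), and the other follows by symmetry. \qed

\subsection{Proof of Theorem \ref{thm:all}}

We first record a bound that holds for every field. If $\bt\in\Bx(n)$, then $\Bx(n)\subset\bt+\Bx(2n)$. By the shift invariance of $\nu_\bX$,
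\begin{equation}\label{eq:palm}
B_n^\alpha=\sum_{\bt\in\Bx(n)}\int_{\{\bt\in W\}}\frac{\nu_\bX(dW)}{|W\cap\Bx(n)|}
\ge(2n+1)^d\int_{\{\bo\in W\}}\frac{\nu_\bX(dW)}{|W\cap\Bx(2n)|}.
\end{equation}
By \eqref{eq:K} and \eqref{eq:palm}, the measure $\nu$ of a conservative field is carried by infinite sets. That of a mixed moving average is carried by finite sets, because $\sum_\bt|f_\bt|^\alpha<\infty$ almost everywhere. Since $\nu_\bX=\nu_{\bX^\calc}+\nu_{\bX^\cald}$, we obtain
\begin{equation}\label{eq:hopf}
\nu_\bX(\bo\in W,\ |W|=\infty)=\int_\calc|f_\bo|^\alpha dm,\qquad
\nu_\bX(\bo\in W,\ |W|<\infty)=\int_\cald|f_\bo|^\alpha dm .
\end{equation}

(a) Since $k\ge1$, the hypothesis gives an $A\ge1$ with $(2n+1)^d\le Ak(n)^2$ for all $n$. Thus every subset of $\Z^d$ is $Ak^2$-sparse. Theorem~\ref{thm:square}(a) with $V=\Bx(n)$ gives the bound on $B_n$. Theorem~\ref{thm:square}(b) with $V=\Z^d$, together with \eqref{eq:hopf}, shows that $X^\calc(\bo)$ and $Y^\calc(\bo)$ have the same scale. The last assertion follows from \eqref{eq:K} and the symmetry between $\bX$ and $\bY$.

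(b) Since $k$ is nondecreasing, $\liminf_j2^{-jd}k(2^j)^2=0$. Choose $1\le j_1<j_2<\cdots$ with $k(2^{j_i})^2\le4^{-i}2^{j_id}$. Put $\theta_{j_i}=\varepsilon2^i2^{-j_id}$, and $\theta_j=0$ for all other $j$. Then $\eta\le\varepsilon$, and Proposition~\ref{prop:twins}(i)--(iii) give all the claims except that $\bX$ is conservative. By Proposition~\ref{prop:twins}(iv) with $n=2^{j_i-1}$,
\[
(2n)^{-d}B_n(\bX)^\alpha\le2^d\big(2^{-j_id}+2^{1-i}/\varepsilon\big)\to0\qquad(i\to\infty).
\]
So $\bX$ is conservative by \eqref{eq:K}. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

(a) Since $p<d$, the field $\bX$ is conservative. By Theorem~\ref{thm:all}(a), we may therefore assume that $0<\kappa<d/2$. Suppose that $\bX$ has a $k$-twin $\bY$ that is not conservative. We shall prove that
\begin{equation}\label{eq:goal}
\sum_{j\ge0}\frac{2^{2\kappa j}}{B_{2^j}(\bX)^\alpha}<\infty .
\end{equation}
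As $B_n(\bX)^\alpha=O(b_n)$ and $(b_n)$ is regularly varying, this contradicts the divergence of \eqref{eq:series}.

\emph{A random design.} For $j\ge0$, let $\Sh_j=\Bx(2^{j+1})\setminus\Bx(2^j)$ and $L_j=\lceil2^{j(1-2\kappa/d)}\rceil$. Tile $\Z^d$ by cubes of side $L_j$, choose a uniform point in each cube, and retain the chosen points that lie in $\Sh_j$. Make all these choices independently, and let $V$ be the set of points retained for some $j$.

We check that every realization of $V$ is $Ak^2$-sparse for some $A$. Let $Q$ be a box of radius $n\ge1$. For every $j$,
\[
|V\cap\Sh_j|\le(2^{j+2}/L_j+2)^d\le6^d2^{2\kappa j}.
\]
Since $\kappa>0$, the shells with $2^j\le n$ together contain $O(n^{2\kappa})$ points of $V$. The box $Q$ meets at most two shells with $2^j>n$, and for each of them
\[
|V\cap\Sh_j\cap Q|\le(2n/L_j+2)^d\le4^dn^{2\kappa}.
\]
So $|V\cap Q|=O(n^{2\kappa})=O(k(n)^2)$, uniformly in the position of $Q$.

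\emph{Transfer from $\bY$ to $\bX$.} By \eqref{eq:hopf}, $\sigma:=\nu_\bY(\bo\in W,\ |W|<\infty)>0$. Also $\nu_\bX(\bo\in W)=\nu_\bY(\bo\in W)<\infty$, because singletons are $k$-sparse. Theorem~\ref{thm:square}(b) now gives, for every realization of $V$,
\begin{equation}\label{eq:transfer}
\nu_\bX(\bo\in W,\ |W\cap V|<\infty)=\nu_\bY(\bo\in W,\ |W\cap V|<\infty)\ge\sigma .
\end{equation}
For fixed $W$, the variable $|W\cap V|$ is a sum of independent indicators with total mean $\sum_jL_j^{-d}|W\cap\Sh_j|$. By the Borel--Cantelli lemma, it is almost surely infinite when this mean is infinite. Since $L_j^{-d}\asymp2^{j(2\kappa-d)}$ and $2\kappa<d$, the mean is finite if and only if
\[
Z(W):=\sum_{j\ge0}2^{j(2\kappa-d)}|W\cap\Bx(2^{j+1})|<\infty .
\]
Averaging \eqref{eq:transfer} over $V$ and using Fubini's theorem, we find that $\nu_\bX(\bo\in W,\ Z(W)<\infty)\ge\sigma$.

\emph{Conclusion.} Choose $z<\infty$ such that $G=\{W:\bo\in W,\ Z(W)\le z\}$ has positive $\nu_\bX$-measure. By the Cauchy--Schwarz inequality and \eqref{eq:palm},
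\[
\nu_\bX(G)^2\le\int_G\frac{d\nu_\bX}{|W\cap\Bx(2n)|}\int_G|W\cap\Bx(2n)|\,d\nu_\bX
\le\frac{B_n(\bX)^\alpha}{n^d}\int_G|W\cap\Bx(2n)|\,d\nu_\bX .
\]
Take $n=2^j$, multiply by $2^{2\kappa j}/B_{2^j}(\bX)^\alpha$ and sum over $j$. The result is
\[
\nu_\bX(G)^2\sum_{j\ge0}\frac{2^{2\kappa j}}{B_{2^j}(\bX)^\alpha}\le\int_GZ\,d\nu_\bX\le z\,\nu_\bX(G)<\infty,
\]
which proves \eqref{eq:goal}.

(b) Since $k$ is nondecreasing and $(b_n)$ is regularly varying, the convergence of \eqref{eq:series} implies that $\sum_jk(2^j)^2/b_{2^j}<\infty$. Apply Proposition~\ref{prop:twins} with $\theta_j=c/b_{2^j}$, where $c>0$ is so small that $\eta\le\varepsilon$. Part (iv), with $2n\le2^j<4n$, gives $B_n(\bX)^\alpha=O(b_n)$. In particular, $\bX$ is conservative. Both $b_n$ and $n^d/b_n$ are regularly varying with positive index, so the Potter bounds give
\[
\sum_{j:\,2^j\le n}\frac{2^{jd}}{b_{2^j}}+\sum_{j:\,2^j>n}\frac{n^d}{b_{2^j}}=O\Big(\frac{n^d}{b_n}\Big).
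\]
Since $n^d/b_n\to\infty$, part (v) shows that $B_n(\bX)^\alpha$ is bounded below by a positive multiple of $b_n$. The remaining claims are parts (i)--(iii). \qed

\end{document}
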